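\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ys}{\hat{y}^*}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Recursive Partitioning\\ in Generalized Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioning algorithms for isotonic regression, such as that of Luss and Rosset, regularize by stopping along a nested sequence of partitions. We determine, up to a constant factor, how many groups the best such sequence needs in the worst case to fit the training data as well as the best isotonic model with $k$ groups. Let $\beta(K)=2^{\sqrt{2\log_2K}}/\sqrt{\log_2K}$. For every $K\ge4$ we construct two-dimensional data on which, under Huber's loss, every nested sequence needs $\Omega(\beta(K)\,k)$ groups for some $k\le K$. Conversely, for every separable convex loss and every partial order, provided the optimal models exist, some sequence of isotonic cuts needs only $O(\beta(K)\,k)$ groups for all $k\le K$. If the guarantee must depend on $k$ alone, the best factor of the form $O(2^{\gamma\sqrt{\log_2k}})$ has $\gamma=\sqrt8$. The factor is bounded in one dimension, for $p$-norm losses with fixed $p>1$, and for differentiable losses of the Barlow--Brunk form.
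\end{abstract}

\section{Introduction}
In this paper, we ask how good the regularization path of a recursive partitioning algorithm for isotonic regression can be made. Take observations $(x_1,y_1),\ldots,(x_n,y_n)$ whose covariates are partially ordered by $\preceq$, usually the coordinate-wise order on $\R^d$. A vector of fits $g\in\R^n$ is an \emph{isotonic model} if $x_i\preceq x_j$ implies $g_i\le g_j$. Generalized isotonic regression is the problem
\begin{equation}\label{eq:full}
F_*=\min\Big\{f(g)=\sum_{i=1}^nf_i(g_i):\ g\text{ isotonic}\Big\},
\end{equation}
where each $f_i:\R\to\R$ is convex. Our main example is Huber's loss $f_i(z)=H_\delta(z-y_i)$, with $H_\delta(\xi)=\xi^2/2$ for $|\xi|\le\delta$ and $H_\delta(\xi)=\delta(|\xi|-\delta/2)$ otherwise.

Luss and Rosset (2014), building on Luss et al.\ (2012), solve (\ref{eq:full}) for differentiable losses by generalized isotonic recursive partitioning (GIRP). Their algorithm starts from a single group, cuts one group in two at each iteration, and never merges. The intermediate models serve as regularized solutions. Painsky and Rosset (2016) extended the method to nondifferentiable losses, and Won and Jung (2024) corrected its handling of nonunique group fits. In their Section 2.5, Luss and Rosset compare the path with an ideal, the best isotonic model having a prescribed number of cuts. For $k-1$ cuts this is
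\begin{equation}\label{eq:reduced}
F_k=\min\{f(g):\ g\text{ isotonic with at most $k$ distinct values}\}.
\end{equation}
They note that GIRP does not solve (\ref{eq:reduced}). This leaves open whether a better splitting rule, with lookahead or with unlimited computing time, could keep up with it.

Problem (\ref{eq:reduced}) is known as reduced isotonic regression (Schell and Singh 1997), and it has mostly been studied for $d=1$. Gao et al.\ (2020) establish its statistical advantages there. Haiminen et al.\ (2008) show that under $l_2$ loss it is solved by merging blocks of the solution to (\ref{eq:full}). Hardwick and Stout (2014) give faster algorithms, and an $l_1$ example in which a block must be split. The cost of nestedness has been studied in clustering. For the usual metric objectives, one hierarchy is within a constant factor of the optimal cost at every level (Dasgupta and Long 2005, Lin et al.\ 2010), and Arutyunova and R\"oglin (2022) find the best constants for radius and diameter. The work closest to ours is Chrobak et al.\ (2008), whose criterion we adopt: match the optimal cost for each $k$, and pay in size. They prove that nested sets of $4k$ \emph{facilities} can match the best $k$ facilities for all $k$, under arbitrary service costs, and that $4$ is optimal. In their problem the customers may be regrouped whenever a facility opens. Recursive partitioning does not allow this.

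Our main result is that for nested \emph{partitions} no constant suffices, and that the correct factor over the range $k\le K$ is
\[
\beta(K)=\frac{2^{\sqrt{2\log K}}}{\sqrt{\log K}}
\]
up to absolute constants. (Logarithms are to base 2.) This exceeds every power of $\log K$ and is smaller than every power of $K$. The lower bound uses Huber's loss, $d=2$ and at most $K^{2+o(1)}$ unweighted observations. It applies to every nested sequence of partitions, so it covers all splitting rules, all pruning orders and all agglomerative methods. It persists if the excess loss $F_k-F_*$ need only be matched within a fixed factor. The upper bound holds for every convex loss and partial order for which the minima above are attained. Table \ref{tab:results} shows that the obstruction arises in the setting that motivated GIRP, namely robust regression in several variables.

\begin{table}[h]
\centering
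\begin{tabular}{|l|l|l|}\hline
Loss & Covariates & Best worst-case factor for $k\le K$\\\hline
Any convex loss & $d=1$ & at most $4$\\\hline
$\Phi(z)-zy_i$, $\Phi$ differentiable & any order & at most $4$\\\hline
$|z-y_i|^p$, $p>1$ & any order & at most a constant $C_p$\\\hline
Huber & any $d\ge2$ & $\Theta(\beta(K))$\\\hline
Any convex loss & any order & $O(\beta(K))$\\\hline
\end{tabular}
\caption{Number of groups, divided by $k$, that a nested sequence needs to reach loss $F_k$. The first two rows follow routinely from earlier ideas.}
\label{tab:results}
\end{table}

These are worst-case statements about training loss. The upper bounds show that good paths exist. They use solutions of (\ref{eq:reduced}) as input, and we make no claim about running time. The path for general losses may also separate observations that share a fit in the solution of (\ref{eq:full}), and we prove that this cannot be avoided.

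The rest of the paper is organized as follows. Section \ref{s:main} treats the easy losses, describes the partitioning algorithm and the hard data set, and states the two main theorems. Section \ref{s:perf} examines no-regret algorithms and variants of the hard data set. We begin with terminology.

\subsection{Definitions}
Let $V=\{1,\ldots,n\}$. Covariates may be repeated, in which case the corresponding fits are equal in every isotonic model. We assume throughout that the minima in (\ref{eq:full}) and (\ref{eq:reduced}) are attained, which is automatic for Huber and $p$-norm losses. Fix a solution $\ys$ of (\ref{eq:full}) and call its level sets \emph{blocks}. We write $\{\ys>a\}$ for $\{i:\ys_i>a\}$. A set $Y\subseteq V$ is an \emph{upper set} if $i\in Y$ and $x_i\preceq x_j$ imply $j\in Y$.

The parts of a partition of $V$ are its \emph{groups}. A partition \emph{supports} an isotonic model if the model is constant on each group. A \emph{path} is any sequence of partitions, each refining the one before. A \emph{cut path} starts from $\{V\}$, and each of its steps replaces one group $G$ by nonempty groups $G\cap Y$ and $G\setminus Y$ for an upper set $Y$. A path is \emph{no-regret} if all its groups are unions of blocks.

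Given a path and $A\ge1$, let $N_A(k)$ be the number of groups in the first partition that supports an isotonic model $g$ with
\begin{equation}\label{eq:match}
f(g)-F_*\le A\,(F_k-F_*),
\end{equation}
and let $N_A(k)=\infty$ if there is none. Thus $N(k):=N_1(k)$ is the number of groups the path needs to reach loss $F_k$. Our main lower bounds hold for all paths, and our upper bounds are attained by cut paths.

\section{The Price of Recursive Partitioning with Convex Loss Functions}\label{s:main}
Section \ref{ss:easy} covers the cases in which $O(k)$ groups suffice. Section \ref{ss:alg} gives an algorithm for general losses, in which each new scale of fitted values may double the number of groups. Section \ref{ss:data} builds data that force these doublings. Section \ref{ss:bounds} states the matching bounds that result.

\subsection{Recursive partitioning with the $l_2$ and related loss functions}\label{ss:easy}
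When good models of all sizes respect one ordering of the data, their cuts can be superimposed, and the doubling argument of Chrobak et al.\ (2008) applies. This happens for $d=1$. It also happens for the losses $\Phi(z)-zy_i$ of Barlow and Brunk (1972), as Haiminen et al.\ (2008) observed for $l_2$ loss on a line. These losses include the Poisson and Bernoulli likelihoods in their natural parameters. The $p$-norm loss needs one further idea.

\begin{proposition}\label{prop:easy}
\textup{(a)} If $d=1$, there is a cut path with $N(k)\le4k$ for all $k$.

\textup{(b)} If $f_i(z)=\Phi(z)-zy_i$ with $\Phi$ convex and differentiable, there is a no-regret cut path with $N(k)\le4k$ for all $k$.

\textup{(c)} If $f_i(z)=|z-y_i|^p$ with $p>1$, there is a no-regret cut path with $N(k)\le C_pk$ for all $k$, where $C_p$ depends only on $p$.
\end{proposition}

\begin{proof}
Suppose that $v$ is an isotonic vector, that $Q\ge1$, and that for each $k$ some nondecreasing function $\rho_k$ with at most $Q(k-1)+1$ values satisfies $f(\rho_k(v))\le F_k$. Cut along the level sets of $\rho_2(v),\rho_4(v),\rho_8(v),\ldots$ in turn. Each threshold on $v$ adds at most one group, so
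\[
N(k)\le1+Q\sum_{j=1}^{\lceil\log k\rceil}(2^j-1)\le4Qk .
\]
For (a), take $v_i=x_i$ and $Q=1$.

For (b) and (c) take $v=\ys$, which makes the path no-regret. Put $D_i(z)=f_i(z)-f_i(v_i)-f_i'(v_i)(z-v_i)$. For isotonic $g$,
\[
f(g)-F_*=\sum_iD_i(g_i)+\sum_if_i'(v_i)(g_i-v_i).
\]
The last sum is nonnegative because $v$ is optimal. It vanishes if $g$ is constant on blocks: the fit of a block can be moved slightly in either direction, so the $f_i'(v_i)$ sum to zero on each block. Let $T$ be the set of values of a solution to (\ref{eq:reduced}). It now suffices to choose $\rho_k$ so that
\begin{equation}\label{eq:dom}
D_i(\rho_k(v_i))\le\min_{z\in T}D_i(z)\quad\text{for all }i.
\end{equation}
In case (b), $D_i(z)$ equals $\Phi(z)-\Phi'(v_i)z$ up to a constant. Let $\rho_k(u)$ be the least minimizer of $\Phi(z)-\Phi'(u)z$ over $z\in T$. This is nondecreasing because $\Phi'$ is, and it gives (\ref{eq:dom}) with $Q=1$.

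In case (c), let $\psi$ be the derivative of $|\cdot|^p$. For $h>0$ the ratio $(\psi(\xi+h)-\psi(\xi))/(\psi(\xi)-\psi(\xi-h))$ is a positive continuous function of $\xi/h$ that tends to $1$ at $\pm\infty$. It therefore lies in $[1/q,q]$ for an integer $q$ depending only on $p$. Integration and then convexity give
\[
D_i(v_i\mp h/q)\le qD_i(v_i\pm h/q)\le D_i(v_i\pm h).
\]
Hence $D_i(z)\le D_i(z')$ whenever $|z-v_i|\le|z'-v_i|/q$. The same holds whenever $z$ lies between $v_i$ and $z'$.

Divide the interval between each two consecutive points of $T$ into $2q$ equal parts. Let $\rho_k$ round down to this grid in the lower half of each such interval, round up in the upper half, and send points outside the range of $T$ to the nearest point of $T$. Then $\rho_k$ is nondecreasing. For every $z'\in T$, one of the two conditions just given holds with $z=\rho_k(v_i)$. This proves (\ref{eq:dom}) with $Q=2q$.
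\end{proof}

\subsection{A partitioning algorithm for general losses}\label{ss:alg}
For a general loss, observations with the same value of $\ys$ may prefer to be rounded in opposite directions. We handle this with the cut problem of GIRP, replacing derivatives by differences. The next proposition is a form of the threshold property used by Hochbaum and Queyranne (2003). We include its proof for completeness.

\begin{proposition}\label{prop:cut}
For $a<b$, the sum $\sum_{i\in Y}(f_i(b)-f_i(a))$ is minimized over upper sets $Y$ by a set $Y(a,b)$ with $\{\ys>b\}\subseteq Y(a,b)\subseteq\{\ys>a\}$.
\end{proposition}

\begin{proof}
Let $Y$ be a minimizer, and put $E=Y\cap\{\ys\le a\}$ and $E'=\{\ys>b\}\setminus Y$. For small $\epsilon\in(0,b-a)$, both $\ys+\epsilon1_E$ and $\ys-\epsilon1_{E'}$ are isotonic. Monotonicity of the slopes of a convex function and optimality of $\ys$ give
\begin{align*}
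\sum_{i\in E}\frac{f_i(b)-f_i(a)}{b-a}&\ge\sum_{i\in E}\frac{f_i(\ys_i+\epsilon)-f_i(\ys_i)}{\epsilon}\ge0,\\
\sum_{i\in E'}\frac{f_i(b)-f_i(a)}{b-a}&\le\sum_{i\in E'}\frac{f_i(\ys_i)-f_i(\ys_i-\epsilon)}{\epsilon}\le0 .
\end{align*}
So the upper set $(Y\setminus E)\cup E'=(Y\cap\{\ys>a\})\cup\{\ys>b\}$ is also a minimizer.
\end{proof}

Fix one such set $Y(a,b)$ for each pair $a<b$. For a set $U=\{u_1<\cdots<u_q\}$ of real numbers, let $\mathcal Y(U)$ consist of the upper sets $\{\ys>u_j\}$ for $j\le q$ and $Y(u_j,u_{j+1})$ for $j<q$. The \emph{gaps} of $U$ are the $q+1$ intervals $(-\infty,u_1],(u_1,u_2],\ldots,(u_q,\infty)$. Algorithm \ref{alg} turns an increasing sequence of such sets into a cut path.

\begin{algorithm}[h]
\caption{Recursive partitioning along a schedule of values}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Finite nonempty sets $U_0\subseteq U_1\subseteq\cdots\subseteq U_S\subset\R$.
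\STATE Start with the single group $V$.
\FOR{$s=0,\ldots,S$}
\STATE For each $Y\in\mathcal Y(U_s)$ in turn, cut along $Y$, one at a time, all groups that meet both $Y$ and its complement.
\STATE Call the current partition $P_s$.
\ENDFOR
\STATE Cut in the same way along all sets $\{\ys>a\}$, so that the last partition supports $\ys$.
\end{algorithmic}
\end{algorithm}

The \emph{depth} of a gap $J$ of $U_s$ is the number of distinct intervals that contain $J$ and occur as a gap of one of $U_0,\ldots,U_s$.

\begin{proposition}\label{prop:alg}
The partition $P_s$ supports a model that is optimal among isotonic models with values in $U_s$. It has at most $\sum_J2^{\operatorname{depth}(J)}$ groups, where $J$ ranges over the gaps of $U_s$.
\end{proposition}

\begin{proof}
Write $U_s=\{u_1<\cdots<u_q\}$. An isotonic model $g$ with values in $U_s$ has loss
\[
f(g)=\sum_if_i(u_1)+\sum_{j<q}\ \sum_{i:\,g_i\ge u_{j+1}}\big(f_i(u_{j+1})-f_i(u_j)\big).
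\]
The sets $Y(u_j,u_{j+1})$ minimize the inner sums separately. They are nested, since $Y(u_{j+1},u_{j+2})\subseteq\{\ys>u_{j+1}\}\subseteq Y(u_j,u_{j+1})$. They are therefore the superlevel sets of an optimal model, and $P_s$ supports it.

For the count, fix a gap $J$ of $U_s$ and let $V_J=\{i:\ys_i\in J\}$. No set $\{\ys>u\}$ with $u\in U_s$ splits $V_J$. If $(a,b]$ is a gap of one of $U_0,\ldots,U_s$, then by Proposition \ref{prop:cut} the set $Y(a,b)$ can split $V_J$ only when $J\subseteq(a,b]$. So $V_J$ meets at most $2^{\operatorname{depth}(J)}$ groups.
\end{proof}

The schedule must balance two costs. Frequent refinement of $U_s$ makes the depth large. Infrequent refinement introduces many values long before they are needed. We show next that every path faces this choice.

\subsection{A hard data set for Huber's loss}\label{ss:data}
Define the \emph{pair for $[a,b]$} to be two observations with a common covariate and with responses $a-\delta$ and $b+\delta$. The derivative of their total loss at the fit $z$ is $0$ on $[a,b]$, is $\min(z-b,2\delta)$ for $z>b$, and is $-\min(a-z,2\delta)$ for $z<a$. Therefore
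\begin{equation}\label{eq:pair}
H_\delta(z-a+\delta)+H_\delta(z-b-\delta)=\text{constant}+\chi(\dist(z,[a,b])),\qquad\chi=H_{2\delta}.
\end{equation}
Rescaling the responses and $\delta$ together multiplies all losses by one constant, so we may take $\delta=1/2$. Then $\chi(\xi)=\xi-1/2$ for $\xi\ge1$.

Fix $A\ge1$, $m\ge1$ and integers $2\le k_1<\cdots<k_{m+1}=L$. Put $W_t=(L-1)/(k_t-1)$, so that $W_1>\cdots>W_{m+1}=1$. There is one \emph{site} for each
\[
(u,\sigma)\in\{0,\ldots,L-1\}\times\{-1,+1\}^m .
\]
The $M=2^mL$ sites receive the pairwise incomparable covariates $(j,-j)\in\R^2$, $j=1,\ldots,M$. To the site $(u,\sigma)$ we attach the intervals
\[
I_t=\{z:\ -W_{t+1}\le\sigma_t(z-u)\le W_t\}\quad(1\le t\le m),\qquad I_{m+1}=\{u\}.
\]
All of them contain $u$, and $I_t$ reaches much farther on the side given by $\sigma_t$ when $W_t\gg W_{t+1}$. The site holds $\mu_t$ copies of the pair for $I_t$, where
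\[
\mu_{m+1}=1,\qquad\mu_t=\Big\lceil2mA\,\nu_{t+1}\frac{\chi(W_t)}{\chi(W_{t+1})}\Big\rceil,\qquad\nu_t=\sum_{s\ge t}\mu_s .
\]
Since $\nu_t\le4mA\,\nu_{t+1}\chi(W_t)/\chi(W_{t+1})$, the number of observations is
\begin{equation}\label{eq:size}
n=2M\nu_1\le2L(8mA)^m\frac{\chi(W_1)}{\chi(1)}\le4(8mA)^mL^2 .
\end{equation}
An isotonic model assigns an arbitrary fit $g_{u,\sigma}$ to each site. By (\ref{eq:pair}),
\begin{equation}\label{eq:excess}
f(g)-F_*=\sum_{(u,\sigma)}h_{u,\sigma}(g_{u,\sigma}),\qquad h_{u,\sigma}(z)=\sum_{t=1}^{m+1}\mu_t\,\chi(\dist(z,I_t)),
\end{equation}
and the unique solution of (\ref{eq:full}) fits $u$ at the site $(u,\sigma)$.

To match $F_{k_t}$, a path must either fit a typical site at the finer scale $W_{t+1}$ or round it in the direction $\sigma_t$. The second option separates sites according to $\sigma_t$. That separation is of no use at later scales, but it cannot be undone. The following inequality makes this precise.

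\begin{proposition}\label{prop:key}
On this data set, every path satisfies
\begin{equation}\label{eq:key}
\sum_{t=1}^m\frac{20\,N_A(k_t)}{2^t\,k_{t+1}}+\frac{N_A(k_{m+1})}{2^m\,k_{m+1}}\ \ge\ \frac12 .
\end{equation}
\end{proposition}

\begin{proof}
We first bound $F_{k_t}$ for $t\le m$. Round $u$ to the grid $\{0,W_t,2W_t,\ldots,L-1\}$, which has $k_t$ points, upward if $\sigma_t=+1$ and downward otherwise. The result $z$ satisfies $0\le\sigma_t(z-u)\le W_t$, so $z\in I_t$. For $s<t$ we have $z\in[u-W_{s+1},u+W_{s+1}]\subseteq I_s$. For $s>t$ we have $\dist(z,I_s)\le|z-u|\le W_t$. Hence
\begin{equation}\label{eq:ref}
F_{k_t}-F_*\le M\nu_{t+1}\chi(W_t)\quad(t\le m),\qquad\text{and also}\quad F_{k_{m+1}}=F_* .
\end{equation}

We may assume that every $N_A(k_t)$ is finite. Let $\Pi_t$ be the first partition on the path that supports a model satisfying (\ref{eq:match}) for $k=k_t$, and let $g^t$ be such a model. As $F_k$ is nonincreasing in $k$, the partition $\Pi_t$ refines $\Pi_s$ for $s<t$. Choose one observation at each site. The group and the fit of a site will mean those of this observation.

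For $t\le m$, call a site
\[
\text{\emph{bad} at $t$ if }\ \sigma_t(g^t_{u,\sigma}-u)<-2W_{t+1},\qquad
\text{\emph{near} at $t$ if }\ |g^t_{u,\sigma}-u|\le2W_{t+1}.
\]
A site that is bad at $t$ contributes at least $\mu_t\chi(W_{t+1})\ge2mA\,\nu_{t+1}\chi(W_t)$ to $f(g^t)-F_*$. By (\ref{eq:match}) and (\ref{eq:ref}), there are at most $M/(2m)$ such sites. So at least $M/2$ sites are never bad, and we call these \emph{good}. The model $g^{m+1}$ has loss $F_*$ and hence fits $u$ at every site. We declare all sites near at $m+1$.

Consider a good site that is near for the first time at $t$. At each $s<t$ it is neither bad nor near, so
\[
\sigma_s=\operatorname{sign}(g^s_{u,\sigma}-u).
\]
The models $g^1,\ldots,g^t$ are all constant on each group of $\Pi_t$. The group of the site in $\Pi_t$, together with $u$, therefore determines $\sigma_1,\ldots,\sigma_{t-1}$.

We now count these sites. If $t\le m$, there are $N_A(k_t)$ choices of the group. Nearness leaves at most $4W_{t+1}+1\le5W_{t+1}\le10L/k_{t+1}$ choices of $u$. There are then $2^{m-t+1}$ choices of the remaining signs. If $t=m+1$, the group determines $u$ and hence all of $\sigma$. Summing over $t$,
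\[
\frac M2\le\sum_{t=1}^mN_A(k_t)\,\frac{10L}{k_{t+1}}\,2^{m-t+1}+N_A(k_{m+1}).
\]
Division by $M=2^mL$ gives (\ref{eq:key}).
\end{proof}

\subsection{Matching bounds for the regularization path}\label{ss:bounds}
It remains to choose the scales $k_t$ of the data set and the schedule $U_s$ of the algorithm. Our first theorem says that the two bounds can be made to meet. The calculations are given in the Appendix.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following hold for every integer $K\ge4$.

\textup{(a)} For every $\delta>0$ and $A\ge1$ there is a data set with $d=2$ on which, under $\delta$-Huber loss, every path has
\[
\max_{k\le K}\frac{N_A(k)}k\ge\frac{\beta(K)}{250}.
\]
For fixed $A$, the data set has at most $K^{2+o(1)}$ observations.

\textup{(b)} For every partial order and all convex $f_1,\ldots,f_n$ for which the minima (\ref{eq:full}) and (\ref{eq:reduced}) are attained, there is a cut path with
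\[
\max_{k\le K}\frac{N(k)}k\le C\beta(K),
\]
whose last partition supports $\ys$.
\end{theorem}

Part (a) extends to any $d>2$ by adding constant coordinates. Part (b) allows the same factor for small $k$ as for $k=K$. A user who stops early would prefer a guarantee that depends only on the stopping point. The second theorem shows that this requirement exactly doubles the constant in the exponent, from $\sqrt2$ to $\sqrt8$.

\begin{theorem}\label{th:anytime}
\textup{(a)} For every $0<\gamma<\sqrt8$, $C\ge1$, $\delta>0$ and $A\ge1$ there is a data set with $d=2$ on which, under $\delta$-Huber loss, every path has $N_A(k)>Ck\,2^{\gamma\sqrt{\log k}}$ for some $k$.

\textup{(b)} Under the assumptions of Theorem \ref{th:main}(b), there is a cut path with $N(k)\le8k\,2^{\sqrt{8\log k}}$ for all $k$.
\end{theorem}

\section{Performance under further restrictions}\label{s:perf}
We now restrict first the algorithm and then the data. The no-regret restriction makes the price much larger. Two natural restrictions on the data leave the lower bounds intact.

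\subsection{No-regret algorithms}
GIRP is designed never to cut through a block, whereas Algorithm \ref{alg} may do so. The upper bounds of Section \ref{ss:bounds} require this freedom. The example below repeats, in many incomparable blocks, the splitting of a single block observed by Hardwick and Stout (2014).

\begin{proposition}\label{prop:noregret}
For every integer $B\ge1$ there is a data set with $d=2$ and $n=O(B^2)$ on which, under Huber's loss, $\ys$ is unique and every no-regret path has $N(2)>B/4$.
\end{proposition}

\begin{proof}
Take $\delta=1/2$ and $\mu=15(B+1)$. For $u=1,\ldots,B$ place a lower site at $(2u,-2u)$ and an upper site at $(2u+1,-2u+1)$. Sites with different $u$ are incomparable. The lower site holds one pair for $\{u+\frac14\}$ and $\mu$ pairs for $[0,u+\frac14]$. The upper site holds one pair for $\{u-\frac14\}$ and $\mu$ pairs for $[u-\frac14,B+1]$. We omit the constants in (\ref{eq:pair}).

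Under the order constraint, the loss of the two single pairs is uniquely minimized by fitting $u$ at both sites, and the other pairs then have loss zero. So $\ys$ is unique, with one block for each $u$.

Fitting $0$ at all lower sites and $B+1$ at all upper sites shows that $F_2\le2B\chi(B+1)<2B(B+1)$. Now take a model that is constant on blocks and has at most $B/4$ values. Each value is at distance less than $1$ from at most two integers, so at least $B/2$ blocks have a fit $z$ with $|z-u|\ge1$. Each of these has loss at least $\mu\chi(3/4)=9\mu/32$. The total is at least $135B(B+1)/64>F_2$.
\end{proof}

\subsection{Variants of the hard data set}
\emph{Distinct covariates.} The data of Section \ref{ss:data} use repeated covariates, but this is only a convenience. Replace each site by a short increasing chain of distinct points, keeping different chains incomparable. Along the chain put $2\nu_1$ observations with response $R=L+\delta$, then the $2\nu_1$ original observations, then $2\nu_1$ observations with response $-R$.

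Let $z\le z'$ be the fits of the first and last original observations in an isotonic model. Since $H_\delta(\xi)\ge\delta|\xi|-\delta^2/2$, two added observations from opposite ends have total loss at least $2\delta R-\delta^2+\delta(z'-z)$. Since $H_\delta$ is $\delta$-Lipschitz, the original observations have loss at least their loss at the constant $z$, minus $2\nu_1\delta(z'-z)$. The chain therefore has loss at least a constant plus $h_{u,\sigma}(z)$, with equality for constant fits in $[0,L-1]$. Thus (\ref{eq:excess}) holds with ``$\ge$'', and (\ref{eq:ref}) is unchanged. The proof of Proposition \ref{prop:key} applies with the first original observation representing each site. The sample size triples.

\emph{The choice of $\delta$.} In their real-data experiment, Luss and Rosset (2014) set $\delta$ to the standard deviation of the responses. The construction of Section \ref{ss:data} and the proof of Proposition \ref{prop:key} are valid for any $\delta$ without rescaling, with $\chi=H_{2\delta}$. Only the last step of (\ref{eq:size}) changes: the bound $\chi(W_1)/\chi(1)\le L^2$ gives $n\le2(8mA)^mL^3$. Half of the responses lie within $2L$ of $\delta$ and half within $2L$ of $-\delta$. Taking $\delta$ large, we see that the lower bounds hold with $\delta$ arbitrarily close, in ratio, to one standard deviation. In Theorem \ref{th:main}(a) the sample size is then at most $K^{3+o(1)}$.

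\section{Conclusion}
We have shown that, for multivariate isotonic regression with Huber's loss, no splitting rule can guarantee a path that reaches the best $k$-group loss with $O(k)$ groups for all $k$. The unavoidable factor for $k\le K$ is of order $2^{\sqrt{2\log K}}/\sqrt{\log K}$, and no other convex loss is worse by more than a constant. The result is asymptotic: with our constants, the lower bound exceeds $4$ only for very large $K$. It would be useful to know the price on random data. The exact dependence on the sample size also remains open. For Huber's loss, Theorem \ref{th:main} places the worst factor over data sets of size at most $n$ between $2^{(1-o(1))\sqrt{\log n}}$ and $O(\beta(n))$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alon, N. (1987), Splitting necklaces, \emph{Advances in Mathematics} 63, 247--253.

Arutyunova, A. and R\"oglin, H. (2022), The price of hierarchical clustering, arXiv:2205.01417.

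Barlow, R. E. and Brunk, H. D. (1972), The isotonic regression problem and its dual, \emph{Journal of the American Statistical Association} 67, 140--147.

Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008), Incremental medians via online bidding, \emph{Algorithmica} 50, 455--478.

Dasgupta, S. and Long, P. M. (2005), Performance guarantees for hierarchical clustering, \emph{Journal of Computer and System Sciences} 70, 555--569.

Gao, C., Han, F. and Zhang, C.-H. (2020), On estimation of isotonic piecewise constant signals, \emph{Annals of Statistics} 48; arXiv:1705.06386.

Haiminen, N., Gionis, A. and Laasonen, K. (2008), Algorithms for unimodal segmentation with applications to unimodality detection, \emph{Knowledge and Information Systems} 14, 39--57.

Hardwick, J. and Stout, Q. F. (2014), Optimal reduced isotonic regression, arXiv:1412.2844.

Hochbaum, D. S. and Queyranne, M. (2003), Minimizing a convex cost closure set, \emph{SIAM Journal on Discrete Mathematics} 16, 192--207.

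Lin, G., Nagarajan, C., Rajaraman, R. and Williamson, D. P. (2010), A general approach for incremental approximation and hierarchical clustering, \emph{SIAM Journal on Computing} 39, 3633--3669.

Luss, R. and Rosset, S. (2014), Generalized isotonic regression, \emph{Journal of Computational and Graphical Statistics} 23; arXiv:1104.1779.

Luss, R., Rosset, S. and Shahar, M. (2012), Efficient regularized isotonic regression with application to gene--gene interaction search, \emph{Annals of Applied Statistics} 6; arXiv:1102.5496.

Painsky, A. and Rosset, S. (2016), Isotonic modeling with non-differentiable loss functions with application to lasso regularization, \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 38, 308--321.

Schell, M. J. and Singh, B. (1997), The reduced monotonic regression method, \emph{Journal of the American Statistical Association} 92, 128--135.

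Won, J.-H. and Jung, J. (2024), On the correctness of the generalized isotonic recursive partitioning algorithm, arXiv:2401.04847.
\par}

\section{Appendix}
Both upper bounds use the following sets. Fix a solution of (\ref{eq:reduced}) for each $k=1,2,4,\ldots$, and let $T_s$ be the set of all values taken by these solutions for $k\le2^s$. Then $T_0\subseteq T_1\subseteq\cdots$ and $|T_s|<2^{s+1}$. By Proposition \ref{prop:alg}, once Algorithm \ref{alg} has processed a set containing $T_s$, its partition supports a model with loss at most $F_k$ for every $k\le2^s$.

\bigskip\noindent\textbf{Theorem \ref{th:main}(a):}
\begin{proof}
Use the data set of Section \ref{ss:data} with $k_1=2$ and $k_{t+1}=m\,2^{m-t+1}k_t$. Then
\[
\log L=1+m\log m+m(m+1)/2 .
\]
Let $m$ be the largest integer for which $L\le K$. It exists because $m=1$ gives $L=4$. If a path has $N_A(k)\le Bk$ for all $k\le K$, then (\ref{eq:key}) gives
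\[
\frac12\le m\cdot\frac{20B}{m\,2^{m+1}}+\frac B{2^m}=\frac{11B}{2^m},
\]
so $B\ge2^m/22$. With $q=m+1\ge2$, maximality of $m$ gives
\[
2\log K<2+2q\log q+q^2+q\le(q+\log q+1)^2 .
\]
Hence $2^{\sqrt{2\log K}}\le2q\,2^q\le8m\,2^m$. Also $m\le\sqrt{2\log K}$, since $L\le K$. It follows that $B\ge\beta(K)/(176\sqrt2)\ge\beta(K)/250$. Finally, (\ref{eq:size}) gives $n\le4(8mA)^mK^2=K^{2+o(1)}$ for fixed $A$.
\end{proof}

\noindent\textbf{Theorem \ref{th:main}(b):}
\begin{proof}
A schedule that refines the whole real line at once is most wasteful just after each refinement. We stagger the refinements over different parts of the line, so that only the average waste is paid. This is a deterministic counterpart of the random shift used in online bidding (Chrobak et al.\ 2008), and it supplies the factor $1/\sqrt{\log K}$.

\emph{Phases.} Put $S=\lceil\log K\rceil$ and let $r$ be the least integer with
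\[
\sum_{j=1}^{r-1}(j+\lfloor\log j\rfloor)\ge S .
\]
This sum equals $(r+\log r)^2/2+O(r)$, and its last term is $O(r)$. Hence $r+\log r=\sqrt{2\log K}+O(1)$, which gives
\begin{equation}\label{eq:r}
r=\Theta(\sqrt{\log K}),\qquad2^r=O(\beta(K)).
\end{equation}
For $t=1,\ldots,r$ define $\ell_t=(r+1-t)+\lfloor\log(r+1-t)\rfloor$. Let $s_0=0$ and $s_t=\ell_1+\cdots+\ell_t$, and let $w=\ell_1=\max_t\ell_t$. Then
\begin{equation}\label{eq:phase}
s_r\ge S+w,\qquad2^{t+\ell_t}\le2^{r+1}\ell_t .
\end{equation}
Phase $t$ consists of the integers in $(s_{t-1},s_t]$. For $1\le j\le s_r$, let $\tau(j)$ be the phase containing $j$.

\emph{Regions.} We use the necklace splitting theorem of Alon (1987). It states that if beads of $q$ types lie on a line, and the number of each type is divisible by $w$, then the line can be cut in at most $(w-1)q$ places and the pieces given $w$ colors so that each color receives exactly a $1/w$ share of every type.

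Regard the points of $T_S$ as beads, the type of a point being the least $s$ for which it lies in $T_s$. Set aside at most $w-1$ beads of each type to obtain divisibility, and apply the theorem to the rest, with cut positions outside $T_S$. Let $Z$ consist of the cut positions and the beads set aside, so that
\[
|Z|\le2(w-1)(S+1)=O((\log K)^{3/2}).
\]
Call the gaps of $Z$ \emph{regions}. Each region inherits a color $c\in\{1,\ldots,w\}$ from the piece containing it. For every color and every $e\le S$, the regions of that color contain in total at most $|T_e|/w<2^{e+1}/w$ points of $T_e\setminus Z$.

\emph{Schedule.} For $0\le s\le S$ and $1\le c\le w$ put
\[
e(s,c)=\min\{S,\ s_{\tau(s+c)}-c\}.
\]
This is well defined by (\ref{eq:phase}), is at least $s$, and is nondecreasing in $s$. Let $U_s$ consist of $Z$ together with, in each region of color $c$, the points of $T_{e(s,c)}$ lying in that region. The sets $U_s$ increase and $U_s\supseteq T_s$. Run Algorithm \ref{alg} on them.

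\emph{Counting groups.} Within a region of color $c$, the gaps of $U_s$ are determined by $e(s,c)$. The depth of each is thus at most the number of distinct values among $e(0,c),\ldots,e(s,c)$, which is at most $\min\{s+1,\tau(s+c)\}$. The number of gaps in a region is one more than the number of points of $U_s\setminus Z$ in it. We use the depth bound $s+1$ for one gap in each region and the bound $\tau(s+c)$ for the others. Proposition \ref{prop:alg} gives
\begin{align*}
|P_s|&\le(|Z|+1)2^{s+1}+\sum_{c=1}^w\frac{2^{e(s,c)+1}}w\,2^{\tau(s+c)}\\
&\le2^{s+1}\Big(|Z|+1+\frac1w\sum_{j=s+1}^{s+w}2^{\tau(j)+s_{\tau(j)}-j}\Big).
\end{align*}
The sum of $2^{t+s_t-j}$ over all $j$ in phase $t$ is less than $2^{t+\ell_t}$, and so is at most $2^{r+1}\ell_t$ by (\ref{eq:phase}). The phases that meet $\{s+1,\ldots,s+w\}$ have total length at most $3w$. Therefore
\[
|P_s|\le2^{s+1}(|Z|+1+6\cdot2^r).
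\]
For $k\le K$ take $s=\lceil\log k\rceil$. Then $2^{s+1}\le4k$ and $N(k)\le|P_s|$. By (\ref{eq:r}) and the bound on $|Z|$, this is at most $C\beta(K)k$ for an absolute constant $C$.
\end{proof}

\noindent\textbf{Theorem \ref{th:anytime}(a):}
\begin{proof}
Put $D=\log(100C)$ and define integers by $\lambda_1=1$ and
\[
\lambda_{t+1}=\lambda_t+\max\big\{1,\ \lceil\gamma\sqrt{\lambda_t}-t+2\log t+D\rceil\big\}.
\]
We claim that some $m\ge1$ satisfies
\begin{equation}\label{eq:stop}
\gamma\sqrt{\lambda_{m+1}}\le m-D .
\end{equation}
Suppose not. Then $\gamma\sqrt{\lambda_t}-t+D>-1$ for all $t\ge2$. The maximum above is then attained by its second entry, so
\begin{equation}\label{eq:rec}
\lambda_{t+1}-\lambda_t\le\gamma\sqrt{\lambda_t}-t+2\log t+D+1\qquad(t\ge2).
\end{equation}
The right side is at most $\gamma\sqrt{\lambda_t}+D+2$. Hence $\sqrt{\lambda_t}$ has bounded increments, and $\alpha=\limsup_t\sqrt{\lambda_t}/t$ is finite. For any $\alpha'>\alpha$, summing (\ref{eq:rec}) gives $\lambda_t\le(\gamma\alpha'-1)t^2/2+o(t^2)$. Letting $t\to\infty$ and then $\alpha'\downarrow\alpha$ yields
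\[
2\alpha^2-\gamma\alpha+1\le0 .
\]
This is impossible because $\gamma^2<8$, which proves the claim.

Take $m$ as in (\ref{eq:stop}), and use the data set of Section \ref{ss:data} with $k_t=2^{\lambda_t}$. Suppose that a path had $N_A(k)\le Ck\,2^{\gamma\sqrt{\log k}}$ for all $k$. The left side of (\ref{eq:key}) would be at most
\[
\sum_{t=1}^m20C\,2^{\gamma\sqrt{\lambda_t}-t-(\lambda_{t+1}-\lambda_t)}+C\,2^{\gamma\sqrt{\lambda_{m+1}}-m}
\le C2^{-D}\Big(20\sum_{t\ge1}\frac1{t^2}+1\Big)\le\frac{41}{100}.
\]
This contradicts Proposition \ref{prop:key}.
\end{proof}

\noindent\textbf{Theorem \ref{th:anytime}(b):}
\begin{proof}
Now let $s_t=t(t+1)/2$. Run Algorithm \ref{alg} on the sets $T_{s_1},T_{s_2},\ldots$, ending with the first for which $2^{s_t}\ge n$. The set $T_{s_t}$ has at most $2^{s_t+1}$ gaps, each of depth at most $t$. After it is processed there are at most $2^{s_t+t+1}$ groups.

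Clearly $N(1)=1$, and $N(k)=N(n)$ for $k>n$. For $2\le k\le n$, let $t\ge1$ be least with $2^{s_t}\ge k$. Then $s_{t-1}<\log k$, and so $t\le\sqrt{2\log k}+1$. Consequently
\[
N(k)\le2^{s_{t-1}+2t+1}\le2k\cdot4^t\le8k\,2^{\sqrt{8\log k}} .\qedhere
\]
\end{proof}

\end{document}
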